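\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\def\alg{\mathrm{MC}^2}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cT{\mathcal{T}}
\def\one{\mathbf{1}}

\title{The Cost of Two-Phase Sampling for\\ Nuclear Norm Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm $\alg$ of Eftekhari, Wakin and Ward samples an $n\times n$ matrix of rank $r$ in two phases and completes it by nuclear norm minimization. We determine how far a method of this form can go on matrices of coherence at most $\eta$, at constant failure probability and in the range $\eta\ge\log^5n$, $\eta r^3\le n^{0.9}$. The best one-phase design needs $\Theta(\eta rn\log n)$ entries. With two phases and condition number at most $\sqrt\eta/\log n$, the optimal number is $\Theta(\eta rn)$, and $\alg$ attains it without any decay of the leverage scores. With two phases and no bound on the condition number, the optimal number is $\Theta(\eta rn\log\log(16r))$, and a uniformly sampled first phase forces $\Omega(\eta rn\log(2r))$. The lower bounds allow an arbitrary second phase and are specific to the nuclear norm decoder.
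\end{abstract}

\section{Introduction}

In exact matrix completion, we see the entries of a rank-$r$ matrix $M\in\R^{n\times n}$ on an index set $\Omega$ and must find the others. The standard estimator solves
\begin{equation}\label{eq:nn}
\min_X\|X\|_*\quad\text{subject to}\quad X[i,j]=M[i,j],\quad(i,j)\in\Omega .
\end{equation}
We say that $\Omega$ \emph{recovers} $M$ if $M$ is the only solution. Let $M=U\Sigma V^*$ be a compact singular value decomposition, and let $u_i,v_j\in\R^r$ be the rows of $U$ and $V$. The \emph{leverage scores} are $\mu_i=\frac nr\|u_i\|^2$ and $\nu_j=\frac nr\|v_j\|^2$. The \emph{coherence} $\eta(M)$ is the largest of them, and the condition number is $\kappa(M)=\sigma_1/\sigma_r$.

A uniform sample needs order $\eta(M)rn\log n$ entries in the worst case \cite{CT,Har1,Yan}. When the scores are known, nonuniform sampling removes the factor $\eta(M)$ \cite{CBSW,Har2}. The algorithm $\alg$ of Eftekhari, Wakin and Ward \cite{EWW} estimates the scores from a uniform sample, draws a second sample from the estimates, and solves \eqref{eq:nn}. They prove a gain over uniform sampling for well-conditioned matrices whose largest scores decay. Their bound contains $\kappa^4$, which they suspect comes from the analysis.

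We ask what can be achieved if the two phases and Program \eqref{eq:nn} are kept and everything else may change. A \emph{two-phase sampler} observes a set of entries, then chooses and observes a second set using what it has seen. It may use randomness and unlimited computation, and $\Omega$ is the union of the two sets. Its \emph{cost} on a class of matrices is the least $m$ such that, for every $M$ in the class, with probability at least $1/2$ both $|\Omega|\le m$ and $\Omega$ recovers $M$.

On the class of rank-$r$ matrices with $\eta(M)\le\eta$ and $\kappa(M)\le\kappa$, let $m_1$ and $m_2$ be the least costs with one and two phases. Let $m_2^{\rm u}$ be the least two-phase cost $m$ when, as in $\alg$, Phase 1 includes each entry independently with a common probability $p\le m/n^2$.

\subsection{Our contributions}

In the range
\begin{equation}\label{eq:range}
\eta\ge\log^5n,\qquad \eta r^3\le n^{0.9},
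\end{equation}
Theorem \ref{thm:main} gives the following rates.
\begin{center}
\begin{tabular}{l|c|c}
 & $\kappa\le\sqrt\eta/\log n$ & $\kappa\ge n^5$\\ \hline
one phase, any design & $\Theta(\eta rn\log n)$ & $\Theta(\eta rn\log n)$\\
two phases, the first uniform & $\Theta(\eta rn)$ & $\Omega(\eta rn\log(2r))$\\
two phases, any design & $\Theta(\eta rn)$ & $\Theta(\eta rn\log\log(16r))$
\end{tabular}
\end{center}
The upper bound in the first row is due to \cite{Har1,Yan}. We prove all the others.

In the worst case, then, a second phase can save a logarithm but never the factor $\eta$. For well-conditioned matrices, $\alg$ saves the whole logarithm and is optimal among all two-phase samplers. For ill-conditioned matrices of rank $n^{\Omega(1)}$, nothing done after a uniform first phase saves more than a constant factor. A designed first phase reduces the overhead to $\log\log(16r)$, and no further.

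We also sharpen the main theorem of \cite{EWW} for individual leverage profiles. Theorem \ref{thm:mc2} removes $\kappa$ from the requirement on Phase 1, and shows that an average of the largest scores governs the cost.

\paragraph{Organization}
Section \ref{sec:review} collects known tools. Section \ref{sec:results} states the results and then proves them. Section \ref{sec:related} covers earlier work. Throughout, $n$ exceeds a universal constant, $\lesssim$ and $\asymp$ hide universal constants, and $\|\cdot\|$ is the Euclidean or spectral norm.

\section{Nuclear Norm Minimization: A Brief Review}\label{sec:review}

Let $\R^\Omega$ be the space of matrices supported on $\Omega$. For a matrix or vector $X$, let $X_B$ be $X$ with its rows outside $B$ set to zero. Let $\cP$ be the orthogonal projection onto $\cT=\{UX^*+X'V^*:X,X'\in\R^{n\times r}\}$. Then $\cP Y=\cP Z$ if and only if $YV=ZV$ and $Y^*U=Z^*U$.

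\begin{prop}[Dual certificates \cite{CR}]\label{prop:dual}
If $\Omega$ recovers $M$, some $Y\in\R^\Omega$ has $\cP Y=UV^*$ and $\|Y\|\le1$. Conversely, $\Omega$ recovers $M$ if $\cP(\R^\Omega)=\cT$ and some $Y\in\R^\Omega$ has $\cP Y=UV^*$ and $\sigma_{r+1}(Y)<1$.
\end{prop}

These are the usual conditions: $\cP(\R^\Omega)=\cT$ says that sampling is injective on $\cT$, and $\sigma_{r+1}(Y)<1$ says that $\|Y-UV^*\|<1$. Our lower bounds use one consequence. If $\Omega$ recovers $M$ and is disjoint from a rectangle $I\times J$, then $(Vz)_J=(Y^*(Uz)_{I^c})_J$, so
\begin{equation}\label{eq:hall}
\|(Vz)_J\|\le\|(Uz)_{I^c}\|\qquad\text{for all }z\in\R^r.
\end{equation}

\begin{prop}[Uniform sampling {\cite[Theorem 1.1]{Har1}}]\label{prop:unif}
There is a universal $C$ such that including each entry independently with probability $p\ge C\eta(M)r\log(2n)/n$ recovers $M$ with probability at least $1-(2n)^{-3}$.
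\end{prop}

\begin{prop}[Concentration \cite{Tropp,BvH}]\label{prop:conc}
Statements (i) and (ii) hold with probability at least $1-n^{-8}$.
\begin{enumerate}
\item[(i)] (Bernstein) If $Z_k$ are independent centered matrices of dimensions at most $n$, with $\|Z_k\|\le\rho$ and $\|\sum\E Z_kZ_k^*\|,\|\sum\E Z_k^*Z_k\|\le\sigma^2$, then $\|\sum Z_k\|\lesssim\sigma\sqrt{\log n}+\rho\log n$.
\item[(ii)] (Bandeira--van Handel) If $E\in\R^{n\times n}$ has independent centered entries bounded by $\rho$, whose variances sum to at most $\sigma^2$ in each row and column, then $\|E\|\lesssim\sigma+\rho\sqrt{\log n}$.
\item[(iii)] (Chernoff) Let $G$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\rho$. If $\E G\preceq aI$ and $t\ge ea$, then $\Pr(\|G\|\ge t)\le r(ea/t)^{t/\rho}$. If $\E G\succeq aI$, then $\Pr(\lambda_{\min}(G)\le a/2)\le re^{-a/(8\rho)}$.
\end{enumerate}
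\end{prop}

\section{The Cost of Two Phases}\label{sec:results}

We first recall $\alg$. Its inputs are $p$, $r$ and a bound $\kappa\ge\kappa(M)$. Phase 1 includes each entry with probability $p$ and forms the zero-filled matrix $\widetilde M$. The estimated scores are
\[
\widehat\mu_i=n\kappa^2\|\widetilde M[i,:]\|^2/\|\widetilde M\|_F^2,\qquad
\widehat\nu_j=n\kappa^2\|\widetilde M[:,j]\|^2/\|\widetilde M\|_F^2,
\]
or zero if $\widetilde M=0$. Phase 2 includes $(i,j)$ independently with probability
\[
\min\{1,\ p+C_1(\widehat\mu_i+\widehat\nu_j)r\log^2n/n\},
\]
where we take the universal constant $C_1$ sufficiently large. Hence
\begin{equation}\label{eq:count}
\E|\Omega|\le2pn^2+2C_1\kappa^2rn\log^2n .
\end{equation}

\subsection{Theoretical guarantees}

With $p\asymp\eta r/n$, Phase 1 can miss a constant fraction of the rows with the largest scores. Our first lemma shows that this is harmless. Logarithmic oversampling is needed only on rows and columns that carry most of $U$ and $V$.

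Suppose $B,B'\subseteq[1:n]$ satisfy $\|U_B\|^2,\|V_{B'}\|^2\le1/4$. Put $\bar U=U_{B^c}(U_{B^c}^*U_{B^c})^{-1}$, define $\bar V$ likewise, and let
\[
\cQ Z=ZV\bar V^*+\bar UU^*Z-\bar UU^*ZV\bar V^* .
\]
Then $\cQ Z$ vanishes on $B\times B'$, $\cP\cQ Z=\cP Z$, and $\|\cQ Z\|\le4\|Z\|$.

\begin{lem}[Leveraged sampling with missed scores]\label{lem:golf}
Let $B,B'$ be as above and let $K$ exceed a universal constant. Let $\alpha_i,\beta_j\ge1/n$ satisfy
\[
\alpha_i\ge K\|u_i\|^2\quad(i\in B),\qquad\alpha_i\ge K\|u_i\|^2\log^2n\quad(i\notin B),
\]
and likewise for $\beta_j,v_j,B'$. Let $\Omega$ include each $(i,j)\notin B\times B'$ independently with probability at least $\min\{1,\alpha_i+\beta_j\}$. Fix $Z$ and $\rho$ such that, for all $i,j$,
\[
\|(ZV)[i,:]\|\le\rho\sqrt{\alpha_i},\qquad\|(Z^*U)[j,:]\|\le\rho\sqrt{\beta_j},\qquad\|Z\|\le\rho\sqrt K .
\]
With probability at least $1-1/n$, we have $\cP(\R^\Omega)=\cT$, and some $Y\in\R^\Omega$ satisfies $\cP Y=\cP Z$ and $\|Y-\cQ Z\|\lesssim\rho$. The hidden constant does not depend on $K$.
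\end{lem}

Define the \emph{profile} of $M$ by $\lambda_i=\max\{\mu_{(i)},\nu_{(i)}\}$, where both lists of scores are sorted decreasingly, and set $\lambda_{n+1}=0$. Define the \emph{effective coherence} $\eta_*$ by
\[
b_*=\min\Big\{b:\sum_{i\le b}\lambda_i\ge\frac n{2r}\Big\},\qquad\eta_*=\frac n{2rb_*}.
\]
Since $b\le\sum_{i\le b}\lambda_i\le b\,\eta(M)$, we have $b_*\le\lceil n/(2r)\rceil$ and $1/2\le\eta_*\le\eta(M)$.

\begin{thm}[Leverage profiles]\label{thm:mc2}
Let $M$ have rank $r$, profile $\lambda$ and effective coherence $\eta_*$.
\begin{enumerate}
\item[(a)] There is a universal $C_2$ such that $\alg$ recovers $M$ with probability at least $0.9$ if
\begin{equation}\label{eq:p}
p\ge C_2\frac rn\big(\lambda_{L+1}+\eta_*\log(L+2)\big)
\end{equation}
for some $L\in[0:n]$ with $\lambda_{L+1}\le n/(r\log n)$.
\item[(b)] If $r\le n/4$, every two-phase sampler has cost at least $\eta_*rn/48$ on the class of rank-$r$ matrices with condition number one and profile at most $(\max\{2\lambda_i,8\})_i$.
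\end{enumerate}
\end{thm}

For ill-conditioned matrices, Phase 1 cannot afford to learn most of the scores. We instead build an approximate certificate without knowing any of them. Its cost depends logarithmically on the accuracy and has no factor $\log n$.

\begin{lem}[An oblivious approximate certificate]\label{lem:block}
Assume \eqref{eq:range} and $\eta(M)\le\eta$. Let $\ell=\eta r/n$ and $\log^{-3}n\le\delta\le1/2$. There is a random set $\Omega_0$, whose law depends only on $n,\ell,\delta$, with $\E|\Omega_0|\lesssim\eta rn\log(1/\delta)$ and the following property. With probability $1-o(1)$, some $Y_0\in\R^{\Omega_0}$ has $\sigma_{r+1}(Y_0)\le1/4$, the residual $R=U-Y_0V$ satisfies
\begin{equation}\label{eq:res}
\max_i\|R[i,:]\|\le3\sqrt\ell,\qquad R^*R+\frac1\ell\sum_i\|R[i,:]\|^2u_iu_i^*\preceq\delta^2I,
\end{equation}
and $R'=V-Y_0^*U$ satisfies the same bounds with the $v_j$ in place of the $u_i$.
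\end{lem}

\begin{thm}[Main result]\label{thm:main}
Assume \eqref{eq:range} and let $\kappa\in[1,\infty]$.
\begin{enumerate}
\item[(a)] For every $\kappa$, $m_1\asymp\eta rn\log n$.
\item[(b)] If $\kappa\le\sqrt\eta/\log n$, then $m_2\asymp m_2^{\rm u}\asymp\eta rn$, and $\alg$ attains this rate.
\item[(c)] If $\kappa\ge n^5$, then $m_2\asymp\eta rn\log\log(16r)$.
\item[(d)] If $\kappa\ge n^5$, then $m_2^{\rm u}\gtrsim\eta rn\log(2r)$.
\end{enumerate}
\end{thm}

The following comments relate these results to \cite{EWW} and mark their limits.
\begin{itemize}
\item If $\sum_{i\le L}\lambda_i\le n/(4r)$, then $b_*\lambda_{L+1}\ge n/(4r)$, so $\eta_*\le2\lambda_{L+1}$. Theorem 4 of \cite{EWW} requires, for some $L$, at least
\[
1\ge p\ge16\frac rn\max\{L\kappa^4,\log^2n\}\Big(\frac rn\sum_{i\le L}\lambda_i^2+\lambda_{L+1}\Big).
\]
By Cauchy--Schwarz this forces $\sum_{i\le L}\lambda_i\le n/(4r)$, and hence $p\ge8\eta_*r\log^2n/n$. Their condition therefore implies \eqref{eq:p} with $L=n$.

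\item Corollary 5 of \cite{EWW} treats profiles with $\lambda_i\le\eta i^{-(1+T)}$ for $i\le\lceil\eta^{1/(1+T)}\rceil$. If $(1+1/T)\eta\le n/(4r)$, the same observation gives $\eta_*\le2$. Then $\alg$ needs only $O(\kappa^2rn\log^2n)$ entries, and their term $\kappa^4r^2\eta^{(3+2T)/(1+T)}$ disappears. Their Corollary 6 removes the logarithms from the coherence term when few scores are near the largest. Taking $L=0$ in \eqref{eq:p} removes that assumption.

\item The lower bounds depend on the decoder. With high constant probability, a random submatrix with $O(\eta r\log(2r))$ rows and columns has rank $r$, and so locates $r$ rows and $r$ columns that determine $M$. With another decoder, two phases thus need only $O(rn+\eta^2r^2\log^2(2r))$ entries. This can be polynomially smaller than $m_2$.

\item Proposition \ref{prop:unif} matches part (d) when $r=n^{\Omega(1)}$. We do not prove a matching bound for smaller ranks, and we do not locate the transition between (b) and (c) as $\kappa$ grows.
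\end{itemize}

\subsection{Proofs}

A sampler that succeeds with probability $0.9$ and has $\E|\Omega|\le m$ has cost at most $10m$, by Markov's inequality. In the lower bounds, we may replace $\Omega$ by the empty set whenever it exceeds the budget. For a general sampler, we may also assume that each phase requests at most $m$ entries on every input.

\subsubsection{Proof of Lemma \ref{lem:golf}}

We use the golfing scheme \cite{Gross} with unequal batches. Put
\[
\gamma=\frac1{\sqrt K\log n},\qquad J=\lceil4\log_2n\rceil,\qquad\theta_t=2^{-t-2}+\frac1{2J}\quad(0\le t<J).
\]
Batch $t$ includes $(i,j)\notin B\times B'$ with probability $\theta_t(\alpha_i+\beta_j)$ if $\alpha_i+\beta_j<1$, and with probability one otherwise. All these choices are independent. Since $\sum\theta_t\le1$, the batches can be coupled to lie in $\Omega$. Let $\mathcal R_t$ keep the entries of batch $t$ and divide each by its inclusion probability. Define
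\[
Z_0=Z,\qquad W_t=\cQ Z_t,\qquad Z_{t+1}=W_t-\mathcal R_tW_t,\qquad\mathcal GZ=\sum_{t<J}\mathcal R_tW_t .
\]
The map $\mathcal G$ is linear, takes values in $\R^\Omega$, and satisfies $\cP(Z-\mathcal GZ)=\cP Z_J$.

\emph{One step.} Condition on the earlier batches. Write $R=Z_tV$, $R'=Z_t^*U$, $W=W_t$, $E=Z_{t+1}$ and $\theta=\theta_t$. We track three quantities:
\begin{itemize}
\item $\phi_t$, the maximum of $\gamma\|Z_t\|$ and all ratios $\|R[i,:]\|/\sqrt{\alpha_i}$ and $\|R'[j,:]\|/\sqrt{\beta_j}$;
\item $\psi_t$, the maximum of these ratios over $i\in B$ and $j\in B'$;
\item $\omega_t=\max\{\|R_B\|,\|R'_{B'}\|\}$.
\end{itemize}
We have $\|\bar U\|^2\le4/3$, and the rows of $\bar U$ satisfy $\|\bar u_i\|\le\frac43\gamma\sqrt{\alpha_i}$. The same holds for $\bar V$ with $\beta_j$. Therefore
\[
|W[i,j]|\lesssim\gamma\phi_t\sqrt{\alpha_i\beta_j},\qquad\|W[i,:]\|\lesssim\phi_t\sqrt{\alpha_i},\qquad\|W[:,j]\|\lesssim\phi_t\sqrt{\beta_j}.
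\]
For $i\in B$ we have $W[i,j]=R[i,:]\bar v_j$. On these rows the first two bounds hold with $\psi_t$ in place of $\phi_t$, and $\|W[B,j]\|\lesssim\gamma\omega_t\sqrt{\beta_j}$. The columns in $B'$ are symmetric.

The entries of $E$ are independent and centered, with
\[
|E[i,j]|\le\frac{|W[i,j]|}{\theta(\alpha_i+\beta_j)},\qquad\E E[i,j]^2\le\frac{W[i,j]^2}{\theta(\alpha_i+\beta_j)}.
\]
Note that $\gamma^2\log n/\theta\lesssim1/K$. Apply Proposition \ref{prop:conc}(ii) to $E$, to its rows in $B$, and to its columns in $B'$. This gives
\begin{equation}\label{eq:rec1}
\|Z_{t+1}\|\lesssim\frac{\phi_t}{\sqrt\theta},\qquad\omega_{t+1}\lesssim\frac{\psi_t}{\sqrt\theta}+\frac{\omega_t}{\sqrt K}.
\end{equation}

Row $i$ of $EV$ is $\sum_jE[i,j]v_j^*$, which we split in two. For $j\notin B'$ we have $\|v_j\|\le\gamma\sqrt{\beta_j}$. These terms have norm $\lesssim\gamma^2\phi_t\sqrt{\alpha_i}/\theta$ and total variance $\lesssim\gamma^2\phi_t^2\alpha_i/\theta$. By Bernstein's inequality their sum has norm $\lesssim\phi_t\sqrt{\alpha_i/K}$. If $i\in B$, this holds with $\psi_t$, and there are no other terms.

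If $i\notin B$ and $j\in B'$, then $W[i,j]=R'[j,:]\bar u_i$ and $\|v_j\|^2\le\beta_j/K$. These terms have norm $\lesssim\gamma\psi_t\sqrt{\alpha_i}/(\theta\sqrt K)$ and total variance $\lesssim\gamma^2\omega_t^2\alpha_i/(K\theta)$. Their sum has norm $\lesssim\sqrt{\alpha_i}(\psi_t/\theta+\omega_t)/K$. Treating $E^*U$ in the same way, and bounding $\gamma\|Z_{t+1}\|$ by \eqref{eq:rec1}, we get
\begin{equation}\label{eq:rec2}
\psi_{t+1}\lesssim\frac{\psi_t}{\sqrt K},\qquad\phi_{t+1}\lesssim\frac{\phi_t}{\sqrt K}+\frac{\psi_t/\theta+\omega_t}K .
\end{equation}

\emph{Iteration.} Since $\theta_t\ge2^{-t-2}$, for large $K$ the bounds \eqref{eq:rec1} and \eqref{eq:rec2} give by induction
\[
\psi_t\le8^{-t}\rho,\qquad\omega_t\le4^{-t}\rho\sqrt K,\qquad\phi_t\le4^{-t}\rho .
\]
Thus $\|Z_{t+1}\|\lesssim2^{-t}\rho$. It follows that $\|\mathcal GZ-\cQ Z\|\lesssim\rho$ and $\|Z_J\|\lesssim n^{-4}\rho$.

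\emph{Exactness.} The same argument applies to each of the $n^2$ matrix units, with $\sqrt n$ in place of $\rho$. In total we use $O(n^3\log n)$ events, each failing with probability at most $n^{-8}$. When all hold, linearity and $\sum_{i,j}|X[i,j]|\le n^{3/2}\|X\|$ give
\[
\|\mathcal GX\|\lesssim n^2\|X\|,\qquad\|\cP(X-\mathcal GX)\|\lesssim n^{-2}\|X\|\qquad\text{for every }X.
\]
So $\cP\mathcal G$ is invertible on $\cT$, with inverse of norm at most $2$. In particular $\cP(\R^\Omega)=\cT$. Take $Y=\mathcal GZ+\mathcal G(\cP\mathcal G)^{-1}\cP Z_J$, whose second term has norm $\lesssim n^{-2}\rho$. \qed

\subsubsection{Proof of Theorem \ref{thm:mc2}}

\emph{Part (a).} Fix $K$ large enough that the bound of Lemma \ref{lem:golf} is at most $1/2$ when $\rho=K^{-1/2}$. Let $B$ be the set of rows with $\|\widetilde M[i,:]\|^2<\frac p4\|M[i,:]\|^2$, and define $B'$ likewise for columns.

For a nonzero row $i$, put $x_j=M[i,j]^2/\|M[i,:]\|^2$. Since $M[i,j]=M[i,:]Vv_j$, we have $x_j\le\|v_j\|^2$. The $b_*-1$ columns of largest score contribute less than $1/2$ to $\sum_jx_j=1$. Every other column has $x_j\le r\lambda_{b_*}/n\le1/b_*$. The scalar Chernoff bound gives
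\[
\Pr(i\in B)\le\epsilon:=e^{-pb_*/16}\le(L+2)^{-C_2/32}.
\]
For large $C_2$, with probability at least $0.99$ none of the $L$ leading rows is in $B$ and none of the $L$ leading columns is in $B'$. The other rows have $\|u_i\|^2\le\min\{p/C_2,1/\log n\}$ and belong to $B$ independently. By Proposition \ref{prop:conc}(iii), their contribution to $U_B^*U_B$ has norm at most $1/4$, except with probability $r(4e\epsilon)^{(\log n)/4}\le1/n$. The same holds for columns.

With probability at least $0.95$, $\|\widetilde M\|_F^2\le20pr\sigma_1^2$. As $\|M[i,:]\|\ge\sigma_r\|u_i\|$, we then have $\widehat\mu_i\ge\mu_i/80$ for $i\notin B$, and likewise for columns.

On these events, Phase 2 satisfies the hypotheses of Lemma \ref{lem:golf} with $\alpha_i=p/2+C_1\widehat\mu_ir\log^2n/n$ and the analogous $\beta_j$, provided $C_1\ge80K$ and $C_2$ is large. Take $Z=UV^*$ and $\rho=K^{-1/2}$. Then
\[
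\cQ Z=UV^*-(\bar U-U)(\bar V-V)^*,\qquad(\bar U-U)^*(\bar U-U)=(U_{B^c}^*U_{B^c})^{-1}-I\preceq I/3 .
\]
Hence $\|Y-UV^*\|\le1/3+1/2<1$, and Proposition \ref{prop:dual} applies.

\emph{Part (b).} Let $b\le\lceil n/2\rceil$ and let $w\in\R^b$ be a probability vector. Put $g=\lfloor n/(4r)\rfloor$. Place $r-1$ diagonal $g\times g$ blocks with entries $1/g$ in the last rows and columns. Among the remaining rows, of which there are at least $3n/4$, choose distinct $x_1,\dots,x_b$ uniformly. Choose columns $y_1,\dots,y_b$ independently in the same way. Put $\sqrt{w_sw_t}$ at $(x_s,y_t)$ and zero elsewhere. This matrix has $r$ nonzero singular values, all equal to one. Its scores are the numbers $nw_s/r$ and others that are at most $8$.

Fix the randomness of a sampler with budget $m$. Given the other indices, $(x_s,y_t)$ is uniform on at least $n^2/16$ positions. So it lies in a set of size at most $m$ determined by those indices with probability at most $\epsilon=16m/n^2$. Call $x_s$ \emph{seen} if Phase 1 contains some $(x_s,y_t)$, and similarly for $y_t$. Each index is seen with probability at most $b\epsilon$.

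If $x_s$ and $y_t$ are both unseen, the Phase 1 data equal those of the matrix with row $x_s$ and column $y_t$ set to zero. That matrix, and the Phase 2 set it produces, are determined by the other indices. So the probability that $x_s,y_t$ are unseen and $(x_s,y_t)\in\Omega$ is at most $\epsilon$.

Let $J$ be the set of unseen $y_t$. Let $I$ be the set of unseen $x_s$ with no observed entry in the columns $J$. Write $w(I)$ and $w(J)$ for their total weights. Then $\E[(1-w(I))+(1-w(J))]\le3b\epsilon$. By \eqref{eq:hall}, recovery requires $w(J)\le1-w(I)$, so it has probability at most $3b\epsilon$. The cost on this family is therefore at least
\begin{equation}\label{eq:hidden}
n^2/(96b).
\end{equation}
Finally, take $b=b_*$ and $w_s=\lambda_s/\sum_{i\le b_*}\lambda_i$, so that $nw_s/r\le2\lambda_s$. \qed

\subsubsection{Proof of Lemma \ref{lem:block}}

We split the rows and columns into random groups and join the groups along an expander. If every group had a Gram matrix close to its mean, a linear system would give an exact certificate. We clip the spectra where this fails, and show that clipping has an exponentially small effect.

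\emph{Construction.} Put $\epsilon=1/10$, $q=\lceil\log_2(C/\delta^2)\rceil$ and $s=\lfloor c_0/(q\ell)\rfloor$, where $C$ is large and $c_0$ is small. Let $A$ be a symmetric doubly stochastic $s\times s$ matrix with $O(1)$ nonzero entries per row, such that $A_0=A-\one\one^*/s$ has norm at most $\epsilon$. A fixed power of the lazy walk on a bounded-degree expander will do \cite{HLW}.

Give the rows and columns independent uniform labels $a(i),b(j)\in[1:s]$, and set
\[
\Omega_0=\{(i,j):A[a(i),b(j)]>0\}.
\]
Then $\E|\Omega_0|\lesssim n^2/s\lesssim q\eta rn$. Let $U_a$ and $V_b$ keep the rows of $U$ and $V$ with labels $a$ and $b$. Put $S_a=sU_a^*U_a-I$ and $S'_b=sV_b^*V_b-I$, so that $\sum_aS_a=\sum_bS_b'=0$. Solve
\begin{equation}\label{eq:lin}
\Phi_a+\sum_bA_0[a,b]\Psi_b=S_a,\qquad\Psi_b+\sum_aA_0[a,b]\Phi_a=S'_b .
\end{equation}
The $2s\times2s$ coefficient matrix is within $\epsilon$ of the identity, so the solution is unique and consists of symmetric matrices. Summing the equations gives $\sum\Phi_a=\sum\Psi_b=0$. Hence $F_{ab}=\Phi_a+\Psi_b$ satisfies
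\begin{equation}\label{eq:marg}
\sum_bA[a,b]F_{ab}=S_a,\qquad\sum_aA[a,b]F_{ab}=S'_b .
\end{equation}
Define three bounded Lipschitz functions on $\R$:
\[
g_1(x)=\frac1{1+\max\{x,-\epsilon\}},\quad g_2(x)=1+\max\{-\epsilon,\min\{x,\epsilon\}\},\quad g_3(x)=\max\{1+x,0\}\,g_1(x).
\]
Our certificate is
\[
Y_0=s\sum_{a,b}A[a,b]\,U_a\,g_1(S_a)\,g_2(F_{ab})\,g_1(S_b')\,V_b^*\in\R^{\Omega_0}.
\]
The matrices $\sqrt s\,U_ag_1(S_a)$ have orthogonal ranges and squared norms at most $1/(1-\epsilon)$, and the same is true for $V$. The block matrix $(A[a,b]g_2(F_{ab}))_{a,b}$ is within $2\epsilon$ of the rank-$r$ matrix $(\one\one^*/s)\otimes I$. Thus $\sigma_{r+1}(Y_0)\le2\epsilon/(1-\epsilon)\le1/4$. Moreover,
\[
R=\sum_aU_a\Delta_a,\qquad\Delta_a=I-\sum_bA[a,b]\,g_1(S_a)g_2(F_{ab})g_3(S'_b).
\]
As $\|\Delta_a\|\le3$, the first bound in \eqref{eq:res} follows.

\emph{A moment bound.} For a random vector $\xi\in\R^r$, write $|\xi|=(\E\|\xi\|^2)^{1/2}$, with inner product $\langle\cdot,\cdot\rangle$. Say that $\xi$ has degree at most $t$ if it is a sum of functions of at most $t$ labels each. Let $S=\sum_kZ_k$, where $Z_k$ is a centered symmetric matrix depending only on the $k$th label, $\|Z_k\|\le\rho$, and $\sum\E Z_k^2\preceq\sigma^2I$. If $\xi$ has degree at most $t-1$, then $\zeta=S\xi$ has degree at most $t$, and we claim that
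\begin{equation}\label{eq:fock}
|S\xi|\le(2\sigma\sqrt t+\rho t)\,|\xi| .
\end{equation}
Let $E_k$ average over the $k$th label and let $D_k=I-E_k$. The Hoeffding decomposition gives $\sum_k|D_k\xi|^2\le t|\xi|^2$. Jensen's inequality gives $\sum_k|Z_kE_k\xi|^2\le\sum_k\langle\xi,(\E Z_k^2)\xi\rangle\le\sigma^2|\xi|^2$. Both bounds also hold for $\zeta$. Since $\langle E_k\zeta,Z_kE_k\xi\rangle=0$,
\[
|\zeta|^2=\sum_k\big(\langle D_k\zeta,Z_kE_k\xi\rangle+\langle Z_kE_k\zeta,D_k\xi\rangle+\langle D_k\zeta,Z_kD_k\xi\rangle\big).
\]
Cauchy--Schwarz now proves \eqref{eq:fock}.

Each of $S_a$, $S_b'$ and $F_{ab}$ has the form $S=\sum_c(x_cS_c+y_cS'_c)$ with deterministic coefficients satisfying $\|(x,y)\|\le2$. If $\bar x$ is the mean of $x$, then $\sum_cx_cS_c=s\sum_i(x_{a(i)}-\bar x)u_iu_i^*$. So \eqref{eq:fock} applies with $\rho=\sigma^2=4s\ell$. For small $c_0$ we obtain
\begin{equation}\label{eq:small}
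|S\xi|\le\tfrac\epsilon2|\xi|\qquad\text{whenever $\xi$ has degree less than }4q .
\end{equation}

\emph{The expected residual.} Put $h_1(x)=\sum_{j<q}(-x)^j$, $h_2(x)=1+x$ and $h_3(x)=1$. Checking $|x|\le\epsilon$ and $|x|>\epsilon$ separately shows that $|g_k(x)-h_k(x)|\le4|x/\epsilon|^q$ on $\R$. For $\xi$ of degree at most $3q$, \eqref{eq:small} therefore gives
\[
|(g_k-h_k)(S)\xi|\le4\cdot2^{-q}|\xi|,\qquad|h_k(S)\xi|\le2|\xi| .
\]
Also $h_k(S)$ raises the degree by at most $q$.

Let $\xi$ have degree at most one. In $\Delta_a\xi$ or $\Delta_a^*\xi$, replace the factors $g_k$ by $h_k$ one at a time, starting next to $\xi$. Each error is then multiplied only by bounded factors, so the total error is $O(2^{-q})|\xi|$. By \eqref{eq:marg}, the result of the replacement is $(I-h_1(S_a)(I+S_a))\xi=(-S_a)^q\xi$ in both cases. Hence
\begin{equation}\label{eq:delta}
|\Delta_a\xi|+|\Delta_a^*\xi|\lesssim2^{-q}|\xi| .
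\end{equation}

Taking $\xi=1_{\{a(i)=a\}}u_i$ and summing the squares over $a$ gives $\E\|R[i,:]\|^2\lesssim4^{-q}\ell$. For a fixed $z\in\R^r$, we have $|(I+S_a)\Delta_az|\lesssim\|z\|$, by \eqref{eq:small} and $(I+S_a)g_1(S_a)=g_3(S_a)$. So \eqref{eq:delta} also gives
\[
\E\|Rz\|^2=\frac1s\sum_a\langle\Delta_az,(I+S_a)\Delta_az\rangle\lesssim2^{-q}\|z\|^2 .
\]
Let $G$ be the matrix on the left of the second inequality in \eqref{eq:res}. For large $C$ we have shown that $\E G\preceq\frac12\delta^2I$.

\emph{Concentration.} The Neumann series bounds the $\ell_1\to\ell_1$ norm of the inverse coefficient matrix in \eqref{eq:lin} by $\sum_{t\ge0}\min\{2,\sqrt s\,\epsilon^t\}\lesssim\log n$. Changing the label of row $i$ changes at most two of the $S_a$, each by $s\|u_i\|^2$ in Frobenius norm. Lipschitz functions of symmetric matrices are Lipschitz in that norm. So the changes in the $\Delta_a$ have norms summing to $O(s\|u_i\|^2\log n)$.

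Let $N=\max_a\|I+S_a\|\ge1$ for the original labels. Updating the $\Delta_a$ with the groups held fixed changes $G$ by $O(N\|u_i\|^2\log n)$ in spectral norm. Moving row $i$ to its new group then changes it by $O(\|u_i\|^2)$. The same bound holds for a column label, with $\|v_j\|^2$. Proposition \ref{prop:conc}(iii) gives $\E N^2\lesssim\log^2n$. By the Efron--Stein inequality applied to each entry of $G$,
\[
\E\|G-\E G\|_F^2\lesssim r\log^4n\Big(\sum_i\|u_i\|^4+\sum_j\|v_j\|^4\Big)\lesssim r^2\ell\log^4n\le n^{-0.1}\log^4n .
\]
Hence $G\preceq\delta^2I$ with probability $1-o(1)$. The argument for $R'$ is symmetric. \qed

\subsubsection{Proof of the upper bounds in Theorem \ref{thm:main}}

Proposition \ref{prop:unif} gives (a). Theorem \ref{thm:mc2}(a) with $L=0$ and $p=2C_2\eta r/n$, together with \eqref{eq:count}, gives (b).

For (c), we learn the scores of a small random fraction of the rows and columns, and use these to repair the certificate of Lemma \ref{lem:block}. Put $\ell=\eta r/n$, $f=1/\log(16r)$ and $\delta=cf^2$. We choose a small constant $c$ and a large constant $K$ at the end. Hidden constants in the norm bounds depend on neither.

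\emph{Phase 1.} Draw sets $H,H'$ by including each index with probability $f$, and sets $I_0,J_0$ with probability $C\ell\log(16r)$, all independently. Observe $H\times J_0$ and $I_0\times H'$. This takes $O(\eta rn)$ entries in expectation. For large $C$, Proposition \ref{prop:conc}(iii) shows that with probability at least $0.98$ the matrices $U_{I_0},V_{J_0}$ have rank $r$ and
\[
\tfrac f2I\preceq U_H^*U_H\preceq6fI,\qquad\tfrac f2I\preceq V_{H'}^*V_{H'}\preceq6fI .
\]
For $i\in H$, let $\tau_i$ be the $i$th diagonal entry of the projection onto the column space of $M[H,J_0]$, and let $\tau_i=0$ otherwise. Define $\tau_j'$ from the row space of $M[I_0,H']$. Each list sums to at most $r$. On the event above, which we now assume, $\tau_i=u_i^*(U_H^*U_H)^{-1}u_i$ for $i\in H$, and similarly for $\tau'_j$.

\emph{Phase 2.} Put
\[
\alpha_i=K(\ell/f+\tau_i\log^5n),\qquad\beta_j=K(\ell/f+\tau'_j\log^5n).
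\]
Observe the set $\Omega_0$ of Lemma \ref{lem:block} and three further independent sets $\Omega_1,\Omega_2,\Omega_3$. Each of the three includes every $(i,j)$ with $i\in H$ or $j\in H'$ independently with probability $\min\{1,\alpha_i+\beta_j\}$. The expected total is
\[
O(\eta rn\log(1/\delta)+\ell n^2+rn\log^5n)=O(\eta rn\log\log(16r)).
\]
All estimates below hold together with probability $1-o(1)$.

\emph{Shrinking the residual rows.} Take $Y_0,R,R'$ from Lemma \ref{lem:block}. Let $\widetilde V=V_{H'}(V_{H'}^*V_{H'})^{-1}$. Then $\|\widetilde V\|^2\le2/f$, and for $j\in H'$,
\[
\|\widetilde V[j,:]\|^2\le2\tau'_j/f,\qquad\|v_j\|^2\le6f\tau_j',\qquad\tau_j'\le2\ell/f .
\]
Let $W=R\widetilde V^*$, so that $WV=R$. Sample $W$ on $\Omega_1$, divide by the inclusion probabilities, and write the result as $W-E$. Then $|E[i,j]|\le|W[i,j]|/\beta_j$ and $\E E[i,j]^2\le W[i,j]^2/\beta_j$. From \eqref{eq:res} and $\delta\le f^2$ we get
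\begin{equation}\label{eq:var}
\sum_j\E E[i,j]^2\le\frac{2\|R[i,:]\|^2}{K\ell},\qquad\sum_i\E E[i,j]^2\lesssim\log^{-5}n,\qquad|E[i,j]|\lesssim\log^{-5/2}n .
\end{equation}
Proposition \ref{prop:conc}(ii) gives $\|E\|\lesssim K^{-1/2}+o(1)$.

The terms of a row of $EV$ have norm $\lesssim\sqrt\ell\log^{-5}n$ and total variance $\lesssim\ell\log^{-5}n$. Apply Bernstein's inequality to each row, and then to the whole matrix using \eqref{eq:var}. This gives
\[
\|(EV)[i,:]\|\lesssim\sqrt\ell\log^{-2}n,\qquad\|EV\|\lesssim\log^{-2}n .
\]
The terms of row $j$ of $E^*U$ have norm $\lesssim\sqrt{f\tau'_j}$ and total variance $\lesssim f\tau_j'$. Hence
\[
\|(E^*U)[j,:]\|\lesssim\sqrt{f\tau_j'}\,\log n\lesssim\sqrt\ell\log n .
\]
These rows are independent, and \eqref{eq:res} and \eqref{eq:var} give
\[
\E\,U^*EE^*U=\sum_{i,j}\E E[i,j]^2\,u_iu_i^*\preceq\delta^2I .
\]
Replace a row by zero if it exceeds its bound, and apply Proposition \ref{prop:conc}(iii) to the outer products of the rows. Since $\ell\le n^{-0.1}$, this yields $\|E^*U\|^2\le6\delta^2$.

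Define $\widetilde U$, $W'=\widetilde UR'^*$ and $E'$ symmetrically, using $\Omega_2$. Put $Y_1=Y_0+(W-E)+(W'-E')$. Its residual is
\[
R_1=U-Y_1V=EV+E'V-\widetilde UR'^*V .
\]
Let $\rho_1=\delta/\sqrt f+\log^{-3/2}n$. Since $\ell\le\alpha_i$ and $\tau_i\le\alpha_i\log^{-5}n$, the bounds above give
\[
\|R_1\|\lesssim\rho_1,\qquad\|R_1[i,:]\|\lesssim\rho_1\sqrt{\alpha_i}.
\]
The same holds for $V-Y_1^*U$ with $\beta_j$. In particular, $Z_1=\cP(UV^*-Y_1)$ has norm $\lesssim\rho_1$.

\emph{Removing the residual.} Let $D$ be diagonal, with entries $\sqrt{8/f}$ on $H$ and $1$ elsewhere. Put $\Gamma=U^*D^2U$ and $U^\sharp=DU\Gamma^{-1/2}$, and define $D',\Gamma',V^\sharp$ likewise. We have $\Gamma\succeq\frac8fU_H^*U_H\succeq4I$. So $\|U^\sharp_{H^c}\|^2\le1/4$, and row $i$ of $U^\sharp$ has squared norm at most $\tau_i$ on $H$ and at most $\ell$ off $H$.

For $Z=D^{-1}Z_1D'^{-1}$ we have $ZV^\sharp=D^{-1}R_1\Gamma'^{-1/2}$, and similarly on the other side. Lemma \ref{lem:golf} thus applies to $U^\sharp,V^\sharp,Z$ and $\Omega_3$, with $B=H^c$, $B'=H'^c$ and $\rho\asymp\rho_1$. It gives $Y^\sharp\in\R^{\Omega_3}$ with $\|Y^\sharp\|\lesssim\rho_1$. The matrix $Y_2=DY^\sharp D'$ satisfies
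\[
Y_2V=Z_1V,\qquad Y_2^*U=Z_1^*U,\qquad\|Y_2\|\lesssim\rho_1/f\le c+o(1).
\]
The same rescaling turns the surjectivity in Lemma \ref{lem:golf} into $\cP(\R^{\Omega_3})=\cT$.

Now $Y=Y_1+Y_2$ has $\cP Y=UV^*$. Since $\|W\|,\|W'\|\lesssim c$,
\[
\sigma_{r+1}(Y)\le\tfrac14+O(K^{-1/2}+c)+o(1)<1
\]
for suitable $K$ and $c$. Proposition \ref{prop:dual} completes the proof. \qed

\subsubsection{Proof of the lower bounds in Theorem \ref{thm:main}}

Taking $w$ uniform and $b=\lceil n/(\eta r)\rceil$ in \eqref{eq:hidden} gives $m_2^{\rm u}\ge m_2\ge\eta rn/192$ for every $\kappa$. This proves the bound in (b), and those in (c) and (d) for bounded $r$.

For the rest, we hide a set $S$ of heavy rows behind a one-time pad. The key of each row has $r-1$ shares, stored in randomly placed columns. To learn whether a row is heavy, Phase 1 must collect all of its shares.

\emph{The matrices.} Put $k=r-1$ and $\pi=36/(\eta r)$, so that $\pi n\ge n^{0.1}$ and $k\pi=o(1)$. Draw the following independently.
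\begin{itemize}
\item A set $S$ that includes each row independently with probability $\pi$.
\item A partition $T_0,\dots,T_k$ of the columns. Each column independently joins $T_t$ with probability $\pi$ for each $t\ge1$, and $T_0$ otherwise.
\item A standard Gaussian matrix $X\in\R^{n\times k}$.
\end{itemize}
Set
\[
M[i,j]=\begin{cases}n^2X[i,t],&j\in T_t,\ t\ge1,\\ \one_S(i)/n+\sum_{t=1}^kX[i,t],&j\in T_0.\end{cases}
\]
Let $y=\one_S/\sqrt{|S|}$, and let $P_X$ project onto the range of $X$. Standard binomial and Gaussian bounds show that the following hold with probability $1-o(1)$:
\begin{itemize}
\item $|S|\ge\pi n/2$, $|T_t|\ge\pi n/2$ for $t\ge1$, and $|T_0|\ge3n/4$;
\item $\max_i\|X[i,:]\|^2\lesssim r+\log n$;
\item $\|P_Xy\|\le n^{-1/4}$, and $[X/\sqrt n,\ y]$ has all singular values in $[1/3,3]$.
\end{itemize}
The last item uses $\E\|P_Xy\|^2=k/n\le n^{-0.7}$. Call this event $\mathcal E$. We have the factorization
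\[
M=[X,\ \one_S]\begin{pmatrix}n^2I&\one\\0&1/n\end{pmatrix}[\one_{T_1},\dots,\one_{T_k},\one_{T_0}]^* .
\]
On $\mathcal E$ the three factors have condition numbers $O(\sqrt n)$, $O(n^3)$ and $O(\sqrt n)$. So $M$ has rank $r$ and $\kappa(M)\le n^5$. Also $\|u_i\|^2\le9(\|X[i,:]\|^2/n+1/|S|)$, and $\|v_j\|^2=1/|T_t|$ for $j\in T_t$. Hence $\eta(M)\le\eta/2+O(\log n)\le\eta$.

\emph{A necessary condition.} Work on $\mathcal E$. Let $v=\one_{T_0}/\sqrt{|T_0|}$ and $u=UV^*v$. For $w=\one_{T_t}/|T_t|$ with $t\ge1$, the symmetry of $VU^*M$ gives
\[
n^2|u^*X[:,t]|=|u^*Mw|=|w^*VU^*Mv|\le\|Mv\|\lesssim n\sqrt r .
\]
Thus $\|P_Xu\|\lesssim rn^{-3/2}$, so $\|P_Xu\|\le n^{-1/4}$. Write the unit vector $u$ as $ay+x$ with $x$ in the range of $X$. Then $x=P_Xu-aP_Xy$ and $|a|\le1+\|x\|$, which give $|a|\le2$ and $\|x\|\le3n^{-1/4}$.

For a set $H$ of rows, let $J$ be the set of columns in $T_0$ with no observed entry in the rows $S\setminus H$. By \eqref{eq:hall}, recovery requires
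\begin{equation}\label{eq:need}
\sqrt{|J|/n}\le2\sqrt{|S\cap H|/|S|}+3n^{-1/4}.
\end{equation}
This condition is also necessary for recovering $UV^*$, which has condition number one.

\emph{What Phase 1 reveals.} Let the budget be $m=Dn/\pi$, where $D\le10^{-3}\log n$. Let $H_0$ be the set of rows whose Phase 1 entries meet all of $T_1,\dots,T_k$, and put $\phi=\E|H_0|/n$. The set $H_0$ is independent of $S$.

Fix $S$, the partition and the Phase 1 set. In a row outside $H_0$, the number $\one_S(i)/n$ is observed, if at all, only after adding an unobserved standard Gaussian. Replacing $S$ by $S\cap H_0$ therefore changes the law of the Phase 1 data by at most $1/(2n)$ in Kullback--Leibler divergence. By Pinsker's inequality, at a loss of $o(1)$ in the probability of any event concerning $S$, $H_0$, the partition and $\Omega$, we may suppose that $\Omega$ was computed from these modified data. Then, given $H_0$, the partition and $\Omega$, the rows outside $H_0$ belong to $S$ independently with probability $\pi$. For a one-phase sampler this holds exactly, and we set $H_0=\emptyset$.

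\emph{Columns that miss $S$.} Condition on $H_0$, on a partition with $|T_0|\ge3n/4$, and on $\Omega$. Let $d_i$ be the number of observed entries in row $i$, and take
\[
H=H_0\cup\{i:d_i>\sqrt{n/\pi}\},\qquad\text{so that}\qquad|H|\le|H_0|+\frac{Dn}{\sqrt{\pi n}} .
\]
At least $n/2$ columns of $T_0$ have at most $4D/\pi$ observed entries. Each belongs to $J$ with probability at least $(1-\pi)^{4D/\pi}\ge\gamma$, where $\gamma=e^{-8D}\ge n^{-0.008}$. So $\E|J|\ge\gamma n/2$. By Efron--Stein,
\[
\operatorname{Var}|J|\le\pi\sum_{i\notin H}d_i^2\le\frac{Dn^2}{\sqrt{\pi n}}=o(\gamma^2n^2).
\]
Hence $|J|\ge\gamma n/4$ with probability $1-o(1)$.

Unconditionally, $\E|S\cap H|\le\pi n(\phi+D/\sqrt{\pi n})$. Thus $|S\cap H|\le\gamma\pi n/200$ except with probability $200\phi/\gamma+o(1)$. On $\mathcal E$, these bounds on $|J|$ and $|S\cap H|$ contradict \eqref{eq:need}. We conclude that
\begin{equation}\label{eq:final}
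\Pr(\text{recovery within budget})\le200\,\phi\,e^{8D}+o(1).
\end{equation}
A sampler of cost at most $m$ would make this probability at least $1/2-o(1)$.

\emph{The three cases.} For (a), use the matrices $UV^*$, with $\phi=0$ and $D=10^{-3}\log n$.

For (c), consider a row with $d\le(\log k)/(4\pi)$ entries in Phase 1. The number of sets $T_1,\dots,T_k$ that it misses has mean $k(1-\pi)^d\ge\sqrt k$. Its variance is at most its mean, since $(1-2\pi)^d\le(1-\pi)^{2d}$. So the row lies in $H_0$ with probability at most $k^{-1/2}$. At most a fraction $4D/\log k$ of the rows have more entries. Therefore $\phi\le4D/\log k+k^{-1/2}$. With $D=\frac1{10}\log\log k$, the right side of \eqref{eq:final} is below $1/4$ once $k$ exceeds a universal constant.

For (d), a given entry is sampled in Phase 1 and has its column in $T_t$ with probability $p\pi$, and $p\pi n\le D$. Take $D=10^{-3}\log k$. The same calculation, with $(p\pi,n)$ in place of $(\pi,d)$, gives $\phi\le k^{-1/2}$. Again the right side of \eqref{eq:final} is below $1/4$ for large $k$.

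In each case the cost exceeds $Dn/\pi=D\eta rn/36$. \qed

\section{Related Work}\label{sec:related}

Two-phase leveraged sampling was proposed by Chen, Bhojanapalli, Sanghavi and Ward \cite{CBSW}, and $\alg$ and its first analysis are due to \cite{EWW}. The single logarithm for uniform sampling was obtained by Hariri \cite{Har1} and Yan et al.\ \cite{Yan}. A sampler can also learn all scores from $O(\eta r\log(2r))$ full rows and columns and then sample by them, as in \cite{CBSW}. Under \eqref{eq:range} this gives $m_2\lesssim\eta rn\log(2r)$, the best earlier upper bound that we know. The only earlier lower bound on $m_2$ that we know is the dimension count $\Omega(rn)$.

For one phase, an arbitrary decoder and $r\ge2$, Hariri \cite{Har2} shows that the optimal rate is $\min\{n^2,\eta rn\log r\}$. Theorem \ref{thm:main}(a) shows that Program \eqref{eq:nn} cannot replace $\log n$ by $\log r$, even with dependent sampling. Adaptive completion with other decoders is studied in \cite{KS,BZ,RP}. The lower bound of \cite{BZ} concerns columns that arrive in a stream. Kacham and Woodruff \cite{KW} prove lower bounds on the number of rounds for general linear measurements with noise.

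Several of our tools have known sources. Lemma \ref{lem:golf} combines golfing \cite{Gross}, unequal batches as in \cite{CP}, and weighted row norms as in \cite{CBSW}. Sampling estimates of column norms that do not involve $\kappa$ appear in \cite{KS}. Certificates on expanders appear in \cite{BJ}, under stronger incoherence assumptions. Inequality \eqref{eq:fock} is a creation and annihilation estimate in the spirit of the operator Khintchine inequality \cite{Buch}, and \cite{Har1} uses a related moment bound. Hidden blocks and coupon collecting go back to \cite{CT}, and splitting a key into additive shares is the classical secret-sharing device.

\end{document}
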